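# Half-Space Complexity of Soft-Minimum Barrier Functions for Spacecraft with Fixed and Gimballed Thrusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spacecraft actuator limits can be enforced by projecting them into the 6-dimensional space of forces and torques and composing the resulting half-spaces with a soft minimum. This article determines how far the number of half-spaces can be reduced. We consider a single soft minimum of affine functions, with all half-spaces and gains free. It must exclude every inadmissible command and retain the admissible set contracted by the factor $1-\varepsilon$. For $m\ge6$ fixed thrusters with interval limits, the worst-case number has order $\min\{m^5,\varepsilon^{-5/2}\}$, as it does for polytopes. In contrast, for each fixed semialgebraic convex body of actuator inputs, $O(\varepsilon^{-2}\log^{22}(2/\varepsilon))$ half-spaces suffice. The exponent 2 is optimal. A lander with 3 gimballed engines needs at least order $\varepsilon^{-2}$ half-spaces with a soft minimum, and order $\varepsilon^{-5/2}$ with a polytope.

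**Keywords:** spacecraft control, control barrier functions, soft minimum, polytope projection, lower bounds

## 1 Introduction

An overactuated spacecraft has many actuator inputs, but its motion depends only on the resultant force and torque. It is therefore common to design the control in the set $\Phi\subset\mathbb R^6$ of admissible forces and torques, and then allocate it to the actuators (Durham, 1994). Control barrier functions (CBFs) can enforce many constraints at once if they are composed with a log-sum-exponential soft minimum (Molnar and Ames, 2023; Rabiee and Hoagg, 2024).

Arenas-Uribe et al. (2026) combine these ideas for landing on small celestial bodies. Their CBF has one exponential term, with its own gain, for each half-space of $\Phi$. They identify the growth in the number of half-spaces as a limitation, and they leave open the efficient representation of $\Phi$ for non-polytopic actuator sets.

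The classical remedy is polytope approximation. In 6 dimensions, $O(\varepsilon^{-5/2})$ half-spaces give accuracy $\varepsilon$ (Dudley, 1974), and this order is necessary for smooth, positively curved bodies (Gruber, 1993). However, polytope lower bounds do not apply to a soft minimum, whose level sets are curved. For example, 7 softened half-spaces approximate any ellipsoid to any accuracy.

Hoburg et al. (2016) use individual smoothing parameters for data fitting. Universal approximation by log-sum-exponential models is known for convex functions (Calafiore et al., 2020) and convex sets (Martinet, 2026). Samakhoana and Grimmer (2025) give lower bounds on the error in smoothing a maximum of a given number of arguments. These works do not determine how many terms a given set requires. Auxiliary variables can shorten polyhedral descriptions (Ben-Tal and Nemirovski, 2001), but the result is no longer an explicit function of force and torque.

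This article gives lower bounds that hold for every choice of half-spaces and gains in a single soft minimum, together with matching constructions. Section 4 develops a two-point condition that forces one of the half-spaces to be nearly parallel to the boundary. This condition yields the worst-case order $\min\{m^5,\varepsilon^{-5/2}\}$ for $m$ fixed thrusters. It also yields the lower bound $\varepsilon^{-2}$ if part of the boundary has exactly one flat direction and that direction rotates.

Section 5 improves Dudley's exponent from $5/2$ to $2$, up to a logarithmic factor, for every fixed semialgebraic convex body. The construction uses low gains where the boundary is nearly quadratic and high gains elsewhere. Finally, Section 6 shows that a lander with 3 gimballed engines attains both exponents. Classical tools used in the proofs are credited where they appear.

## 2 Notation

A convex body is a compact convex set with nonempty interior. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_1,e_2,\ldots$, and $\operatorname{bd}$ denotes the boundary. The derivatives $f',f'',f'''$ are treated as multilinear forms, and $\nabla f\triangleq(f')^\top$.

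Given linear coordinates $\mu=(x,y)\in\mathbb R^5\times\mathbb R$, the *lower boundary* of a convex body $K\subset\mathbb R^6$ is the convex function $x\mapsto\min\{y:(x,y)\in K\}$. Its domain is the interior of the projection of $K$ onto $\mathbb R^5$.

The symbols $c$ and $C$ denote positive constants that can change from line to line. They are absolute in Proposition 1 and Theorem 1. Elsewhere, they and the constants in $O(\cdot)$ can depend on $\Phi$, but not on the accuracy or the representation.

## 3 Problem Formulation

Let the convex body $\mathcal U\subset\mathbb R^m$ be the set of admissible actuator inputs. The force $F$ and torque $T$ are $\mu=(F,T)=Mu$, where $M\in\mathbb R^{6\times m}$ has rank 6. Define $\Phi\triangleq M\mathcal U$, and let $\bar\mu$ be its centroid. For $\varepsilon\in(0,\frac12]$, define
$$\Phi_\varepsilon\triangleq\bar\mu+(1-\varepsilon)(\Phi-\bar\mu).$$

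Let $\phi_1,\ldots,\phi_\ell$ be arbitrary affine functions of $\mu$, and let $\rho,k_1,\ldots,k_\ell>0$. The soft minimum $-\rho^{-1}\log\sum_i e^{-\rho k_i\phi_i(\mu)}$ is nonnegative exactly on
$$\mathcal S\triangleq\{\mu:E(\mu)\le1\},\qquad E(\mu)\triangleq\sum_{i=1}^{\ell}e^{a_i^\top\mu+b_i},\tag{1}$$
where $a_i^\top\mu+b_i=-\rho k_i\phi_i(\mu)$. Thus, $a_i\in\mathbb R^6$ and $b_i\in\mathbb R$ are unrestricted.

In the composite CBF of Arenas-Uribe et al. (2026), the state constraints add further positive terms to $E$. Hence, nonnegativity of that CBF implies $\mu\in\mathcal S$. The representation objectives are:

- **(O1)** $\mathcal S\subseteq\Phi$, so every permitted command can be allocated.
- **(O2)** $\Phi_\varepsilon\subseteq\mathcal S$, so at most a fraction $\varepsilon$ of the control authority is lost.

Let $\ell_{\rm s}(\Phi,\varepsilon)$ be the least $\ell$ for which (1) can satisfy (O1) and (O2). Let $\ell_{\rm p}(\Phi,\varepsilon)$ be the least number of facets of a polytope that satisfies the same inclusions. Both numbers are invariant under affine changes of coordinates. The next result records the classical bound.

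**Proposition 1.** $\ell_{\rm s}(\Phi,\varepsilon)\le\ell_{\rm p}(\Phi,\varepsilon/2)\le C\varepsilon^{-5/2}$.

*Proof.* The facet functions of a polytope that contains $\Phi_{\varepsilon/2}$ are positive on the compact set $\Phi_\varepsilon$. Taking $\rho$ large gives the first inequality. In isotropic position, $\Phi$ lies between two balls about $\bar\mu$ whose radii have bounded ratio. The second inequality then follows from Dudley (1974). ∎

The following example shows that $\ell_{\rm s}$ can be much smaller than $\ell_{\rm p}$.

**Example 1.** Let $\Phi$ be the unit ball. Let $v_1,\ldots,v_7$ be the vertices of a regular simplex with $\sum v_i=0$ and $\sum v_iv_i^\top=I$. On $\Phi$,
$$\sum_{i=1}^7e^{tv_i^\top\mu}=7+\tfrac12t^2\|\mu\|^2+O(t^3).$$
Let $E$ be this sum divided by $7+\frac12t^2(1-\varepsilon/2)^2$. For small $t>0$, $E<1$ on $\Phi_\varepsilon$ and $E>1$ on $\operatorname{bd}\Phi$. Thus, $\ell_{\rm s}\le7$ for every ellipsoid and every $\varepsilon$. The same construction in 5 dimensions, with 2 high-gain terms added for the ends, gives $\ell_{\rm s}\le8$ for the product of a 5-dimensional ball and an interval.

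## 4 Lower Bounds on the Number of Half-Spaces

This section identifies boundary geometry that rules out constructions like Example 1. Let $\mathcal S$ satisfy (O1) and (O2), and let $\varphi$ and $g$ be the lower boundaries of $\Phi$ and $\mathcal S$. If $\varphi$ is $L$-Lipschitz on the ball of radius $2\varepsilon\operatorname{diam}\Phi$ about $x$, then comparison with the lower boundary of $\Phi_\varepsilon$ gives
$$0\le g(x)-\varphi(x)\le(2L+1)\varepsilon\operatorname{diam}\Phi.\tag{2}$$

Since $E$ is analytic and nonconstant, it is less than 1 somewhere in $\mathcal S$. By convexity, $\nabla E\ne0$ on $\operatorname{bd}\mathcal S$, and $\partial E/\partial y<0$ on the graph of $g$. Hence, $g$ is smooth.

### 4.1 Two-Point Condition

Write $a_i=(p_i,-s_i)\in\mathbb R^5\times\mathbb R$, and let $\sigma>0$. We say that $x$ is *$\sigma$-matched* if there is a term $i$ with
$$s_i\ne0,\qquad\|p_i/s_i-\nabla g(x)\|\le\sigma.$$
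The next result produces matched points. Its constants do not depend on $\ell$ or on the gains.

**Proposition 2.** For each $A\ge1$, there exists $\kappa>0$, depending only on $A$, with the following property. Assume that $x_0,x_1$ are in the domain of $g$, that $v_0,v_1\in\mathbb R^5$, and that for $j\in\{0,1\}$:

(a) $\|x_1-x_0\|$, $\|v_1-v_0\|$, and $\|\nabla g(x_1)-\nabla g(x_0)\|$ are at most $A\sigma$.

(b) $\operatorname{tr}g''(x_j)\le A$ and $g''(x_j)[v_j,v_j]\le\kappa\sigma^2$.

(c) $|(g'(x_1)-g'(x_0))v_j|\ge\sigma^2/A$.

Then, $x_0$ or $x_1$ is $\sigma$-matched.

*Proof.* Let $\kappa\le1$, and assume for contradiction that neither point is matched. Define
$$z_j\triangleq(x_j,g(x_j)),\qquad w_{ij}\triangleq e^{a_i^\top z_j+b_i},\qquad N_j\triangleq-\frac{\partial E}{\partial y}(z_j)>0,$$
and consider the seminorms on $\mathbb R^6$ given by $|\zeta|_j^2\triangleq N_j^{-1}\sum_iw_{ij}(a_i^\top\zeta)^2$. Differentiating $E(x,g(x))=1$ twice yields
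$$E'(z_j)(v,t)=N_j\big(g'(x_j)v-t\big),\qquad |(v,g'(x_j)v)|_j^2=g''(x_j)[v,v].\tag{3}$$
Since $x_j$ is not matched, taking the trace of the second identity gives
$$\sigma^2\sum_iw_{ij}s_i^2\le\sum_iw_{ij}\|p_i-s_i\nabla g(x_j)\|^2\le AN_j.$$
Thus, $|(0,1)|_j\le\sqrt A/\sigma$, and
$$|(v,t)|_j\le\sqrt{g''(x_j)[v,v]}+\frac{\sqrt A}{\sigma}\,|t-g'(x_j)v|.\tag{4}$$

The hypotheses are symmetric, so assume $N_0\le N_1$. Define
$$d\triangleq z_1-z_0,\qquad\zeta\triangleq(v_0,g'(x_0)v_0),\qquad\beta\triangleq|(g'(x_1)-g'(x_0))v_0|.$$
Convexity and (a) imply $|g(x_1)-g(x_0)-g'(x_j)(x_1-x_0)|\le A^2\sigma^2$. Hence, (4) and (a)–(c) give
$$|d|_j\le2A^{5/2}\sigma,\qquad|\zeta|_0\le\sqrt\kappa\,\sigma,\qquad|\zeta|_1\le\sqrt\kappa\,\sigma+A^{3/2}\sigma+\frac{\sqrt A\beta}{\sigma}\le\frac{3A^{5/2}\beta}{\sigma}.$$

For all $L>0$ and $t\in\mathbb R$,
$$|e^t-1|\le e^L|t|+e^t|t|/L,$$
as follows by considering $t\le L$ and $t>L$ separately. Apply this with $t=a_i^\top d$, for which $w_{i1}=e^tw_{i0}$. By (3) and the Cauchy–Schwarz inequality,
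$$\begin{aligned}
N_1\beta=\Big|\sum_i(w_{i1}-w_{i0})a_i^\top\zeta\Big|
&\le e^LN_0|d|_0|\zeta|_0+\frac{N_1}{L}|d|_1|\zeta|_1\\
&\le N_1\beta\Big(2e^LA^{7/2}\sqrt\kappa+\frac{6A^5}{L}\Big).
\end{aligned}$$
Taking $L=12A^5$ and then $\kappa$ sufficiently small gives a contradiction. ∎

### 4.2 Fixed Thrusters

A thruster at $l\in\mathbb R^3$ contributes a column $(F,l\times F)$ with $F\ne0$. Every $(F,T)$ with $F\ne0$ and $F^\top T=0$ has this form. An *$m$-thruster layout* is a rank-6 matrix of $m$ such columns together with $\mathcal U=[0,1]^m$. Other interval limits reduce to this case by scaling and translation.

**Theorem 1.** There are absolute constants $c,C>0$ such that for all $m\ge6$ and $\varepsilon\in(0,\frac12]$,
$$c\min\{m^5,\varepsilon^{-5/2}\}\le\max_{m\text{-thruster layouts}}\ell_{\rm s}(\Phi,\varepsilon)\le C\min\{m^5,\varepsilon^{-5/2}\}.$$

*Proof.* Each facet of $\Phi$ is parallel to 5 independent columns, so there are at most $2\binom m5$ facets. The upper bound follows from Proposition 1.

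For the lower bound, order the coordinates so that $F=(\mu_1,\mu_3,\mu_6)$ and $T=(\mu_2,\mu_4,\mu_5)$, and let $y=\mu_6$. For $t\in[1,2]$, the vectors
$$c_j(t)\triangleq e_j+te_6\quad(j=1,\ldots,4),\qquad c_5(t)\triangleq e_1+e_5+t(e_6-e_2)$$
satisfy $F\ne0$ and $F^\top T=0$. Let $n\ge2$, $\sigma\triangleq1/n$, and $\mathcal T\triangleq\{1+\sigma,1+2\sigma,\ldots,2\}$. The $5n$ columns $\sigma c_j(t)$ with $t\in\mathcal T$ form a layout with $\operatorname{diam}\Phi\le C$.

For $\tau\in\mathcal T^5$, define
$$p(\tau)\triangleq\big(\tau_1,\tau_2,\tau_3,\tau_4,\ \tau_5(1+\tau_2)-\tau_1\big).$$
These points are at mutual distance at least $\sigma$. The functional $p(\tau)^\top x-y$ equals $\tau_j-t$ at $c_j(t)$ for $j\le4$, and it equals $(1+\tau_2)(\tau_5-t)$ at $c_5(t)$. Thus, it is maximized over $\Phi$ on the facet
$$\mathcal F_\tau\triangleq\sum_{j=1}^5\Big(\sum_{t\in\mathcal T,\ t<\tau_j}\sigma c_j(t)+[0,\sigma]\,c_j(\tau_j)\Big).$$
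The projection of $\mathcal F_\tau$ is a parallelotope with edges $\sigma e_1,\ldots,\sigma e_4$ and $\sigma(e_1-\tau_5e_2+e_5)$. It contains a ball of radius $2c_0\sigma$ about its center $o_\tau$, where $c_0>0$ is absolute. On this ball, $\varphi$ is affine with gradient $p(\tau)$.

Assume $\varepsilon\le\eta\sigma^2$, where $\eta>0$ is a small absolute constant. By (2), $0\le g-\varphi\le C_0\eta\sigma^2$ on the ball of radius $c_0\sigma$ about $o_\tau$, with $C_0$ absolute. The function
$$g(x)-\varphi(x)-2C_0\eta\|x-o_\tau\|^2/c_0^2$$
is nonnegative at $o_\tau$ and negative on the boundary of that ball. Hence, it has an interior maximizer $x_\tau$, at which
$$\operatorname{tr}g''(x_\tau)\le C\eta,\qquad\|\nabla g(x_\tau)-p(\tau)\|\le C\eta\sigma.$$

Let $\tau'=\tau+\sigma e_3\in\mathcal T^5$. Then, $\mathcal F_\tau$ and $\mathcal F_{\tau'}$ intersect, and $p(\tau')-p(\tau)=\sigma e_3$. For small $\eta$, Proposition 2 applies to $x_\tau$ and $x_{\tau'}$ with $v_0=v_1=\sigma e_3$ and an absolute $A$. Thus, at least $n^4\lfloor n/2\rfloor$ of the points $x_\tau$ are $\sigma$-matched. Since the $p(\tau)$ are $\sigma$-separated, one term matches at most $C$ of them. Therefore, $\ell\ge cn^5$.

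Finally, let $n=\lfloor\min\{m/5,\sqrt{\eta/\varepsilon}\}\rfloor$. If $n\ge2$, split one column into equal parts to obtain exactly $m$ columns without changing $\Phi$. If $n<2$, then $\min\{m^5,\varepsilon^{-5/2}\}\le C$, and the bound follows from $\ell\ge1$. ∎

In particular, for these layouts, a loss of authority of $c/m^2$ removes at most a constant factor from the number of half-spaces in the exact projection.

### 4.3 Ruled Boundaries

The layout in Theorem 1 depends on $\varepsilon$. The next result applies to a fixed set under the following condition.

**Assumption 1.** In some linear coordinates, there is an open ball on which $\varphi$ is smooth, $\varphi''$ has rank 4, and $\ker\varphi''$ is not constant.

**Theorem 2.** If Assumption 1 is satisfied, then $\ell_{\rm s}(\Phi,\varepsilon)\ge c\varepsilon^{-2}$ for all $\varepsilon\in(0,\frac12]$.

*Proof.* It suffices to consider small $\varepsilon$. Let $v(x)$ be a smooth unit vector field spanning $\ker\varphi''(x)$. Each level set of $\nabla\varphi$ in the ball is convex and relatively closed. By the constant-rank theorem, it is also a curve tangent to $v$. Thus, it is a chord, and $\varphi$ is affine on it.

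Differentiating $\varphi''v=0$ in a direction $d$ gives $\varphi'''[v,d,\cdot]=-\varphi''[v'd,\cdot]$. Since $v'd$ is orthogonal to $v$, and $v$ is not constant, the symmetric form $\varphi'''[v,\cdot,\cdot]$ is nonzero somewhere. Hence, there are a unit vector $d$ and concentric closed balls $B\subsetneq B'\subsetneq B''$ such that
$$|\varphi'''[v,d,d]|\ge c\quad\text{on }B''.\tag{5}$$
Choose the balls small enough that 4 components of $\nabla\varphi$ belong to a smooth coordinate system on a neighborhood of $B''$.

Let $\tilde g\triangleq g-\varphi$. By (2), $0\le\tilde g\le C\varepsilon$ on $B''$. Moreover, $\tilde g''\succeq-CI$, and $\tilde g$ is convex on each of the chords above. Difference quotients with steps $\sqrt\varepsilon$ and $c$, respectively, give
$$\|\nabla\tilde g\|\le C\sqrt\varepsilon,\qquad|\tilde g'v|\le C\varepsilon\quad\text{on }B'.\tag{6}$$
Let $\chi\ge0$ be smooth, supported in $B''$, and equal to 1 on $B'$. Since $\varphi''v=0$, integration by parts yields
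$$\int_{B'}g''[v,v]\le\int\chi\,\tilde g''[v,v]=\int\tilde g\,\operatorname{div}\operatorname{div}(\chi vv^\top)\le C\varepsilon.$$
Similarly, $\int_{B'}\operatorname{tr}g''\le C$. By Markov's inequality,
$$\operatorname{tr}g''\le C,\qquad g''[v,v]\le C\varepsilon\tag{7}$$
on $B'$, except on a set of volume at most $\frac14\operatorname{vol}B$.

Let $\sigma\triangleq\sqrt{\varepsilon/\eta}$, where $\eta\in(0,1)$ is a small constant. For $x_0$ in a subset of $B$ of volume at least $\frac12\operatorname{vol}B$, both $x_0$ and $x_1\triangleq x_0+\sigma d$ satisfy (7). Let $v_j\triangleq v(x_j)$. Taylor's theorem at $x_j$ and (5) give
$$|(\varphi'(x_1)-\varphi'(x_0))v_j|\ge c\sigma^2-C\sigma^3.$$
By (6), for $i,j\in\{0,1\}$,
$$|\tilde g'(x_i)v_j|\le C\varepsilon+C\sqrt\varepsilon\,\sigma\le C\sqrt\eta\,\sigma^2.$$
Thus, for small $\eta$ and $\sigma$, conditions (a), (c), and the trace bound in Proposition 2 hold with $A$ independent of $\eta$. Since $\varepsilon=\eta\sigma^2$, decreasing $\eta$ gives the rest of (b).

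Consequently, the $\sigma$-matched points of $B'$ have volume at least $\frac14\operatorname{vol}B$. The points matched by term $i$ satisfy $\|\nabla\varphi-p_i/s_i\|\le2\sigma$, so they have volume at most $C\sigma^4$. Hence, $\ell\ge c\sigma^{-4}=c\eta^2\varepsilon^{-2}$. ∎

The cylinder in Example 1 shows that the nonconstant kernel cannot be omitted from Assumption 1.

## 5 Soft-Minimum Representation of Semialgebraic Sets

This section constructs a representation with the exponent of Theorem 2. We first smooth the boundary and measure the scale on which it is nearly quadratic. We then select the gains from this scale.

Assume that $\mathcal U$ is semialgebraic. By the Tarski–Seidenberg theorem, so is $\Phi$. Translate and scale so that $\bar\mu=0$ and $\Phi$ lies between the balls of radii 6 and $R$ about the origin. Fix orthonormal coordinates $(x,y)$, and define $\mathcal B_j\triangleq\{x\in\mathbb R^5:\|x\|\le j\}$. Then, $\varphi$ is $C$-Lipschitz on $\mathcal B_5$. Throughout this section, $\delta>0$ is sufficiently small, and $\Lambda\triangleq\log(1/\delta)$.

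### 5.1 Smoothed Boundary

The universal barrier of $\Phi$ is $V(\mu)\triangleq\log\operatorname{vol}(\Phi-\mu)^\circ$, where $\circ$ denotes the polar set. We use the following known properties (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021). On the interior of $\Phi$, $V$ is smooth, $V''$ is positive definite, and
$$|V'''[\zeta_1,\zeta_2,\zeta_3]|\le2\prod_{i=1}^3V''[\zeta_i,\zeta_i]^{1/2}.$$
Moreover, $V\to\infty$ at the boundary, and $V''(\mu)[\zeta,\zeta]<1$ implies $\mu+\zeta\in\Phi$.

On the domain of $\varphi$, define
$$f(x)\triangleq\min_y\,[\,y+\delta V(x,y)\,].$$
The minimizer $y(x)$ is smooth. Differentiating its first-order condition shows that $f''$ and $f'''$ are $\delta V''$ and $\delta V'''$ evaluated on the vectors $(v,y'(x)v)$. Define
$$\|v\|_\xi\triangleq\sqrt{f''(\xi)[v,v]},\qquad\mathcal E(\xi,t)\triangleq\{x:\|x-\xi\|_\xi<t\},$$
$$P_\xi(x)\triangleq f(\xi)+f'(\xi)(x-\xi),\qquad\Delta_\xi\triangleq f-P_\xi.$$
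Let $q(\xi)$ be the norm of the trilinear form $f'''(\xi)$ with respect to $\|\cdot\|_\xi$. The properties of $V$ imply
$$q(\xi)\le2/\sqrt\delta,\qquad\|v\|\le R\|v\|_\xi/\sqrt\delta.\tag{8}$$
For $\xi$ in the interior of $\mathcal B_4$, let $r(\xi)$ be the largest $t$ such that $\mathcal E(\xi,t)\subseteq\mathcal B_4$ and $q\le1/t$ on $\mathcal E(\xi,t)$. The next result collects standard self-concordance estimates at the scale $r$.

**Proposition 3.** Let $\xi\in\mathcal B_3$. Then:

(a) $|f-\varphi|\le C\delta\Lambda$ on $\mathcal B_5$, and $\|\nabla f\|\le C$ on $\mathcal B_4$.

(b) If $\theta\triangleq\|x-\xi\|_\xi/r(\xi)\le\frac14$, then
$$\|\cdot\|_x=e^{O(\theta)}\|\cdot\|_\xi,\qquad r(x)=e^{O(\theta)}r(\xi),\qquad\Delta_\xi(x)=\tfrac12e^{O(\theta)}\|x-\xi\|_\xi^2.$$

(c) For all $x$ in the domain of $f$, $\Delta_\xi(x)\ge c\min\{\|x-\xi\|_\xi,r(\xi)\}^2$.

(d) $c\sqrt\delta\le r(\xi)\le C$, and $r(\xi)\|v\|/4\le\|v\|_\xi\le C\|v\|/r(\xi)$.

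*Proof.* To prove (a), note that $V\ge-C$, so $f\ge\varphi-C\delta$. For $x\in\mathcal B_5$, the point $(x,0)$ has distance at least 1 from $\operatorname{bd}\Phi$. Hence, $(x,(1-\delta)\varphi(x))$ has distance at least $\delta$, and $V\le C\Lambda$ there. Thus, $f\le\varphi+C\delta\Lambda$. The gradient bound follows because $f$ is convex and bounded on $\mathcal B_5$.

To prove (b), first let $0<\theta<1$. Let $x_\tau\triangleq\xi+\tau(x-\xi)$ and $n(\tau)\triangleq\|x-\xi\|_{x_\tau}/r(\xi)$. Since $q\le1/r(\xi)$ on this segment,
$$|(1/n)'|\le\tfrac12,\qquad\Big|\frac{\mathrm d}{\mathrm d\tau}\log\|v\|_{x_\tau}\Big|\le\frac n2.$$
Integration shows that $\|v\|_x/\|v\|_\xi$ lies between $1-\theta/2$ and its reciprocal. Therefore, $\mathcal E(x,t)\subseteq\mathcal E(\xi,r(\xi))$ for $t=(1-\theta)(1-\theta/2)r(\xi)$, which gives $r(x)\ge t$. If $\theta\le\frac14$, then $\|x-\xi\|_x/r(x)\le2\theta$, and interchanging $x$ and $\xi$ gives the reverse comparison. Taylor's formula gives the estimate of $\Delta_\xi$.

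Part (c) follows from (b), because $\Delta_\xi$ is nondecreasing along rays from $\xi$.

To prove (d), note that (8) gives $r(\xi)\ge\sqrt\delta/R$. The inclusion $\mathcal E(\xi,r(\xi))\subseteq\mathcal B_4$ gives the lower bound on $\|v\|_\xi$. Finally, if $\|v\|_\xi=r(\xi)/4$, then (a) and (c) give $cr(\xi)^2\le\Delta_\xi(\xi+v)\le C\|v\|\le C$, which yields both upper bounds. ∎

Define the measure $\mathrm d\nu\triangleq\sqrt{\det f''(x)}\,\mathrm dx$. The next result shows that $r$ is small only on a set of small measure. It is the only step that uses semialgebraicity, and it is proved in Appendix A.

**Proposition 4.** For all $t>0$, $\nu\{x\in\mathcal B_3:t<r(x)\le2t\}\le Ct\Lambda$.

### 5.2 Gain Selection

For $\xi\in\mathcal B_3$, define the gain $k$, width $s$, and offset $\gamma$ by
$$k(\xi)\triangleq\frac{\Lambda^4}{(\delta r(\xi))^{2/3}},\qquad s(\xi)\triangleq\frac{\Lambda}{\sqrt{k(\xi)}},\qquad\gamma\triangleq\frac{\delta}{\Lambda^{5/2}}.$$
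Proposition 3(d) and direct calculation give
$$k\ge\delta^{-2/3},\qquad kr^2\ge c\Lambda^4,\qquad k\gamma\le C\Lambda^{3/2},\qquad\frac sr\le\frac C\Lambda,\qquad\Lambda^2\frac sr=\frac{k\gamma}{\sqrt\Lambda}.\tag{9}$$
Summing Proposition 4 over dyadic $t\ge c\sqrt\delta$ yields
$$\int_{\mathcal B_3}k^{5/2}\,\mathrm d\nu\le C\Lambda^{11}\delta^{-5/3}\sum_tt^{-2/3}\le C\Lambda^{11}\delta^{-2}.\tag{10}$$

The next result constructs a sum of exponentials that reproduces a prescribed weight along one part of the boundary.

**Proposition 5.** There is a constant $C_1$ such that the following holds with $\eta\triangleq C_1\delta\Lambda$. Let $\chi:\mathbb R^6\to(0,1]$ be such that $\log\chi$ is $8\Lambda$-Lipschitz. Then, there is a sum $E$ of the form (1), with at most $C\Lambda^{20}\delta^{-2}$ terms, such that:

(a) For all $\mu\in(1-\eta)\Phi$, $E(\mu)\le e^{-\delta^{1/3}}\chi(\mu)+2\delta$.

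(b) For all $\mu_0=(x_0,\varphi(x_0))$ with $\|x_0\|\le\frac12$, $E((1+\eta)\mu_0)\ge e^{\delta^{1/3}}\chi(\mu_0)-3\delta$.

*Proof.* Define $\hat\chi(x)\triangleq\chi(x,\varphi(x))$ and the affine functions $A_\xi(x,y)\triangleq k(\xi)(P_\xi(x)-y)$.

*Step 1: a continuous mixture.* Consider
$$G(\mu)\triangleq(2\pi)^{-5/2}\int_{\mathcal B_2}e^{A_\xi(\mu)}\,\hat\chi(\xi)k(\xi)^{5/2}\,\mathrm d\nu(\xi).$$
We estimate $G$ at $\mu_\pm\triangleq(x,f(x)\pm\gamma)$, where $x\in\mathcal B_5$. Call $\xi\in\mathcal B_2$ *near* $x$ if $\|x-\xi\|_\xi\le s(\xi)$. If $\xi$ is not near $x$, then Proposition 3(c) and (9) imply
$$A_\xi(\mu_\pm)\le-c\Lambda^2.\tag{11}$$
By (10), these points contribute at most $\delta$ to $G(\mu_\pm)$.

If $\xi$ is near $x$, then $\|x-\xi\|\le4s(\xi)/r(\xi)\le C/\Lambda$, so $x\in\mathcal B_3$. By Proposition 3(b), the integrand with respect to $\mathrm d\xi$ is
$$\hat\chi(x)\,e^{\mp k(x)\gamma+O(\Lambda^2s(x)/r(x))}\left[\Big(\frac{k(x)}{2\pi}\Big)^{5/2}\sqrt{\det f''(x)}\;e^{-k(x)\|\xi-x\|_x^2/2}\right].$$
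The bracket is a Gaussian probability density. By (9), the error in the exponent is smaller than $k(x)\gamma$. Moreover, if $x\in\mathcal B_1$, then every point of $\mathcal E(x,s(x)/2)$ is in $\mathcal B_2$ and near $x$, and this ellipsoid has Gaussian mass at least $1-\delta$. Thus,
$$G(\mu_+)\le\hat\chi(x)+\delta\quad(x\in\mathcal B_5),\qquad G(\mu_-)\ge\hat\chi(x)-\delta\quad(x\in\mathcal B_1).\tag{12}$$

*Step 2: discretization.* We use moment matching, as is done for Gaussian mixtures by Ghosal and van der Vaart (2001). Choose a maximal disjoint family of ellipsoids $\mathcal E(\xi_j,s(\xi_j)/3)$ with $\xi_j\in\mathcal B_2$. Each lies in $\mathcal B_3$ and contributes at least $c\Lambda^5$ to the integral in (10). Hence, there are at most $C\Lambda^6\delta^{-2}$ of them. By maximality and Proposition 3(b), the ellipsoids $\mathcal E(\xi_j,s(\xi_j))$ cover $\mathcal B_2$. Partition $\mathcal B_2$ into measurable cells, one inside each of these ellipsoids.

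Tchakaloff's theorem states that a finite positive measure on a compact subset of $\mathbb R^7$ has the same moments through degree $n$ as a positive measure with at most $\binom{n+7}7$ atoms in that set (Tchakaloff, 1957). Apply it on each cell to the distribution of the 7 coefficients of $A_\xi$ under the mixing measure. Take $n=\lceil C_2\Lambda^2\rceil$, where $C_2$ is a large constant. The result is a positive combination $E$ of at most $C\Lambda^{20}\delta^{-2}$ functions $e^{A_\xi}$ with $\xi\in\mathcal B_2$. It has the same total weight as $G$.

If no point in the closure of a cell is near $x$, then (11) holds throughout that closure. Otherwise, $\|x-\xi\|_\xi\le4s(\xi)$ throughout the closure, so $|A_\xi(\mu_\pm)|\le C\Lambda^2$. On this range, the degree-$n$ Taylor polynomial of the exponential has error at most $e^{-\Lambda^2}$ if $C_2$ is large enough.

In both cases, the error on the cell is at most $2e^{-c\Lambda^2}$ times its weight. By (10), inequalities (12) therefore hold for $E$ with $2\delta$ in place of $\delta$.

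*Step 3: proof of (a).* Let $\mu=(x,y)\in(1-\eta)\Phi$. Then, $h\triangleq y-\varphi(x)\ge\eta$.

First, let $x\in\mathcal B_5$. For large $C_1$, Proposition 3(a) gives $y-f(x)-\gamma\ge h/2$. Since every gain is at least $\delta^{-2/3}$,
$$E(\mu)\le e^{-\delta^{-2/3}h/2}\big(e^{8\Lambda h}\chi(\mu)+2\delta\big)\le e^{-\delta^{1/3}}\chi(\mu)+2\delta.$$

Next, let $x\notin\mathcal B_5$ and $\xi\in\mathcal B_2$. Write $x-\xi=\lambda(x'-\xi)$, where $\|x'\|=5$ and $1\le\lambda\le C$. Since $x'\notin\mathcal E(\xi,r(\xi))$, convexity and Proposition 3(a),(c) give
$$(\varphi-P_\xi)(x)\ge\lambda(\varphi-P_\xi)(x')-(\lambda-1)(\varphi-P_\xi)(\xi)\ge cr(\xi)^2-C\delta\Lambda.$$
For large $C_1$, it follows from (9) that $A_\xi(\mu)\le-c\Lambda^4$. Hence, $E(\mu)\le\delta$.

*Step 4: proof of (b).* Let $(x,y)=(1+\eta)\mu_0$. Then, $x\in\mathcal B_1$, and convexity gives
$$y\le\varphi(x)+\eta\varphi(0)\le f(x)-\gamma-2\delta.$$
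Thus, $E(x,y)\ge e^{2\delta^{1/3}}(\hat\chi(x)-2\delta)$. Since $\hat\chi(x)\ge e^{-C\Lambda\eta}\chi(\mu_0)$, part (b) follows. ∎

### 5.3 Composite Representation

Adding the local sums gives the main upper bound.

**Theorem 3.** Let $\mathcal U$ be a semialgebraic convex body, and let $M$ have rank 6. Then, there exists $C>0$, depending on $\Phi$, such that for all $\varepsilon\in(0,\frac12]$,
$$\ell_{\rm s}(\Phi,\varepsilon)\le C\varepsilon^{-2}\log^{22}(2/\varepsilon).$$

*Proof.* Every boundary point is $(0,\varphi(0))$ in suitable orthonormal coordinates. By compactness, there are finitely many coordinate systems whose patches
$$\mathcal P_j\triangleq\{(x,\varphi_j(x)):\|x\|\le\tfrac14\},\qquad j=1,\ldots,J,$$
cover $\operatorname{bd}\Phi$. Define
$$\chi_j(\mu)\triangleq\frac{e^{-4\Lambda\operatorname{dist}(\mu,\mathcal P_j)}}{\sum_{i=1}^Je^{-4\Lambda\operatorname{dist}(\mu,\mathcal P_i)}}.$$
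Then, $\sum_j\chi_j=1$, and each $\log\chi_j$ is $8\Lambda$-Lipschitz. Let $E_j$ be given by Proposition 5 in the $j$th coordinate system, using a common $C_1$.

The inequality in Proposition 5(b) holds for every $\mu_0\in\operatorname{bd}\Phi$. Indeed, if $\operatorname{dist}(\mu_0,\mathcal P_j)<\frac14$, then $\mu_0$ has the required form. Otherwise, $\chi_j(\mu_0)\le\delta$, and the right-hand side is negative.

Thus, $E\triangleq\sum_jE_j$ satisfies
$$E\le e^{-\delta^{1/3}}+2J\delta<1\ \text{ on }(1-\eta)\Phi,\qquad E\ge e^{\delta^{1/3}}-3J\delta>1\ \text{ on }(1+\eta)\operatorname{bd}\Phi.$$
By convexity, the sum $\mu\mapsto E((1+\eta)\mu)$ satisfies (O1) and (O2) with $\varepsilon=2\eta=2C_1\delta\Lambda$. It has at most $C\Lambda^{20}\delta^{-2}\le C\varepsilon^{-2}\log^{22}(2/\varepsilon)$ terms. This proves the result for small $\varepsilon$, and Proposition 1 covers the remaining values. ∎

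By Theorem 1, the constant in Theorem 3 cannot be independent of $\Phi$.

## 6 Lander with Gimballed Engines

This section shows that one fixed vehicle attains the exponents in Proposition 1 and Theorem 3.

**Example 2.** Consider 3 engines at noncollinear points $l_1,l_2,l_3$ of a plane perpendicular to the body axis $\hat z$. Each engine can be throttled to zero and gimballed through an angle $\theta\in(0,\pi/2)$ about $\hat z$. Thus,
$$\mathcal U=\mathcal C^3,\qquad\mathcal C\triangleq\{u\in\mathbb R^3:\|u\|\le1,\ \hat z^\top u\ge\|u\|\cos\theta\},$$
and $M=[M_1\ M_2\ M_3]$, where $M_ju=(u,l_j\times u)$.

**Theorem 4.** For the lander in Example 2, there exist $c,C>0$ such that for all $\varepsilon\in(0,\frac12]$,
$$c\varepsilon^{-2}\le\ell_{\rm s}(\Phi,\varepsilon)\le C\varepsilon^{-2}\log^{22}(2/\varepsilon),\qquad c\varepsilon^{-5/2}\le\ell_{\rm p}(\Phi,\varepsilon)\le C\varepsilon^{-5/2}.$$

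*Proof.* For $\lambda=(v,\omega)$, the vector $M_j^\top\lambda=v+\omega\times l_j$ is a rigid-body velocity at $l_j$. Since the points are noncollinear, $M^\top$ is injective. The upper bounds follow from Theorem 3 and Proposition 1.

Call a vector horizontal if it is perpendicular to $\hat z$, and let $\Pi$ be the horizontal projection. Choose a horizontal unit vector $b$ with $b^\top(l_i-l_j)\ne0$ for all $i\ne j$. For any $s_1,s_2,s_3$, there is $\lambda_0$, with horizontal $\omega$, such that $M_j^\top\lambda_0=b+s_j\hat z$. It has the property
$$M_j^\top\dot\lambda=\alpha_jM_j^\top\lambda_0\ \text{ for }j=1,2,3\quad\Longrightarrow\quad\dot\lambda=\alpha_1\lambda_0.\tag{13}$$
Indeed, $(M_i-M_j)^\top\dot\lambda$ is perpendicular to $l_i-l_j$, so $(\alpha_i-\alpha_j)b^\top(l_i-l_j)=0$. In each case below, choose coordinates in which $\lambda_0=(0,-1)$. The support function of $\Phi$ at $(p,-1)$ is then the convex conjugate of $\varphi$.

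To bound $\ell_{\rm p}$, let $s_1,s_2,s_3>\cot\theta$. Near $\lambda_0$, the support function is $\sum_j\|M_j^\top\lambda\|$. By (13), the kernel of its Hessian at $\lambda_0$ is spanned by $\lambda_0$. Hence, $\varphi$ is smooth and strongly convex on a ball. By (2), each affine piece of the lower boundary of an approximating polytope meets a smaller fixed ball in a set of diameter at most $C\sqrt\varepsilon$. Thus, $\ell_{\rm p}\ge c\varepsilon^{-5/2}$.

To bound $\ell_{\rm s}$, let $s_1=-\tan\theta$ and $s_2,s_3>\cot\theta$. Near $\lambda_0$, the support function is $\max\{0,\psi\}+H$, where
$$\psi(\lambda)\triangleq\sin\theta\,\|\Pi M_1^\top\lambda\|+\cos\theta\;\hat z^\top M_1^\top\lambda,\qquad H(\lambda)\triangleq\|M_2^\top\lambda\|+\|M_3^\top\lambda\|.$$
Since $\psi(\lambda_0)=0$, homogeneity shows that the nonzero vector $\nabla\psi(\lambda_0)$ is perpendicular to $\lambda_0$. Thus, $\Gamma\triangleq\{p:\psi(p,-1)=0\}$ is a smooth 4-dimensional manifold near 0. For $p\in\Gamma$, the face of $\Phi$ with normal $\lambda=(p,-1)$ consists of the points
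$$z(p,t)\triangleq\nabla H(\lambda)+t\nabla\psi(\lambda),\qquad t\in[0,1].$$

Suppose that the derivative of $z$ at $(0,\frac12)$ vanishes on $(\dot\lambda,\dot t)$, where $\dot\lambda=(\dot p,0)$ and $\psi'\dot\lambda=0$. Pairing with $\dot\lambda$ and using convexity gives
$$H''[\dot\lambda,\dot\lambda]=\psi''[\dot\lambda,\dot\lambda]=0.$$
Together with $\psi'\dot\lambda=0$, this makes $M_j^\top\dot\lambda$ parallel to $M_j^\top\lambda_0$ for all $j$. By (13), $\dot\lambda=0$, and then $\dot t=0$.

The derivative is therefore injective, and its range is perpendicular to $\lambda_0$ by homogeneity. Hence, $(p,t)\mapsto x$ is a local diffeomorphism. On its image, $\varphi$ is smooth and $\nabla\varphi=p$, so $\varphi''$ has rank 4.

If a constant vector $v$ spanned $\ker\varphi''$ on a ball, then $\varphi'v$ would be constant there. The face direction $(v,\varphi'v)$ would then be constant. However, this direction is
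$$\nabla\psi(\lambda)=M_1\Big(\sin\theta\,\frac{\Pi M_1^\top\lambda}{\|\Pi M_1^\top\lambda\|}+\cos\theta\;\hat z\Big),$$
which rotates along $\Gamma$ because $M_1^\top$ is surjective. Thus, Assumption 1 is satisfied, and Theorem 2 applies. ∎

The faces responsible for the lower bound on $\ell_{\rm s}$ are those on which one engine is throttled at its gimbal limit while the other two are at full thrust.

## 7 Conclusions

This article bounds the possible improvement to the half-space representation of actuator limits in a soft-minimum CBF. For fixed thrusters, Theorem 1 shows that free half-spaces and gains do not improve the worst-case order. For a fixed semialgebraic actuator set, Theorem 3 lowers the accuracy exponent from $5/2$ to $2$, up to a logarithmic factor. Theorem 4 shows that no smaller exponent holds in general.

The upper bound is asymptotic. Its constants and logarithmic factor are not optimized, and we do not claim savings at engineering tolerances. Whether the logarithmic factor can be removed is open. The results concern representation of the actuator constraint and do not address feasibility of the closed-loop CBF condition.

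The lower bounds apply to a single soft minimum of affine functions of force and torque. They do not apply to nonlinear barrier functions, nested soft minima, or controllers that keep $u$ as a state. For example, the limits of $m$ fixed thrusters require only $2m$ half-spaces before projection. A substantially smaller barrier for the vehicles in Theorems 1 and 4 therefore requires a different functional form.

## Appendix A: Proof of Proposition 4

The proof uses the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994). The volume of the bounded fibers of a semialgebraic family is definable in this structure (Comte et al., 2000). Hence, $V$ is definable, and $f$, its derivatives, $q$, and $r$ are definable jointly in $(x,\delta)$.

We use three standard facts (van den Dries, 1998):

- The members of a definable family have a uniformly bounded number of connected components.
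- The boundary of a definable subset of $\mathbb R^5$ has dimension at most 4.
- Closures and definable images do not increase dimension.

These facts have two consequences of a type treated by Yomdin and Comte (2004). The constants depend only on the family.

**(T1)** *In a definable family of subsets of a fixed ball in $\mathbb R^5$, each member of dimension at most 4 can be covered by $Ct^{-4}$ sets of diameter at most $t$, for all $t\in(0,1]$.*

Let $Z$ be the closure of such a member. Choose a cubic grid of side $t/3$ with no vertex in $Z$, which is possible because $Z$ has measure zero. For each closed cube that meets $Z$, take a face of least dimension $j\ge1$ that meets $Z$. The relative interior of this face contains a connected component of the intersection of $Z$ with the affine hull of the face. There are $O(t^{j-5})$ relevant affine hulls, each with boundedly many components. Each component is used by at most $2^5$ cubes, which proves (T1).

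**(T2)** *If a smooth function $\psi$ in a fixed definable family satisfies $|\psi|\le1$ on the unit ball, then its derivatives through order 3 are bounded by $C$ on some ball of radius $c$ inside the unit ball.*

The sets $\{\partial_i\psi>0\}$ and $\{\partial_i\psi<0\}$ meet each coordinate line in boundedly many intervals. Thus, $\int\|\nabla\psi\|\le C$, and a set $\{\|\nabla\psi\|\le C'\}$ occupies at least half of the ball. By (T1), the $t$-neighborhood of the boundary of this set has volume at most $Ct$. Hence, the set contains a ball of radius $c$. Rescaling and repeating the argument for each partial derivative of orders 1 and 2 proves (T2).

*Proof of Proposition 4.* By Proposition 3(d), we can assume $t\le C$, and $c\delta^5\le\det f''\le C\delta^{-5}$ on $\mathcal B_3$. This range is covered by $C\Lambda$ dyadic intervals. It therefore suffices to show that $\nu(W)\le Ct$, uniformly in $a>0$, where
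$$W\triangleq\{x\in\mathcal B_3:t<r(x)\le2t,\ a<\det f''(x)\le2a\}.$$

*Step 1: $W$ contains no large sublevel set.* We show that there is a constant $H$ such that for all $\xi\in W$, the convex set $K\triangleq\{x:\Delta_\xi(x)\le Ht^2\}$ is not contained in $W$. The normalization used here is standard in Monge–Ampère theory (Gutiérrez, 2001).

Assume $K\subseteq W$. Then, $K$ is a convex body. By John's theorem, there is an affine bijection $L$ such that $\tilde K\triangleq L^{-1}K$ lies between $\mathcal B_1$ and $\mathcal B_5$. The function
$$\tilde f\triangleq\frac{\Delta_\xi\circ L}{Ht^2}$$
has minimum 0 and equals 1 on $\operatorname{bd}\tilde K$. For $\|p\|<1/10$, the function $\tilde f(x)-p^\top x$ therefore has an interior minimizer. Thus, $\nabla\tilde f(\tilde K)$ contains the open ball of radius $1/10$, and $\int_{\tilde K}\det\tilde f''\ge c$. Since $\det\tilde f''$ varies by at most a factor 2 on $\tilde K$, it is at least $c$ throughout $\tilde K$.

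The functions $\tilde f$ belong to one definable family with parameters $\delta,\xi,L,H,t$. By (T2), $\tilde f''$ and $\tilde f'''$ are bounded on a ball of radius $c$ about some point $x_*$. The determinant bound then gives $cI\preceq\tilde f''\preceq CI$ on this ball.

Undoing the normalization multiplies the Hessian norms by $\sqrt H\,t$ and divides $q$ by $\sqrt H\,t$. Therefore,
$$r(Lx_*)\ge c\sqrt H\,t,$$
where $c$ is independent of $H$. For large $H$, this contradicts $r\le2t$ on $W$. Fix such an $H$.

*Step 2: every point of $W$ is close to its boundary.* Let $Z\triangleq\operatorname{bd}W$ and $\xi\in W$. By Step 1, there is $z\in Z$ such that $\Delta_\xi(z)\le Ht^2$ and the segment $[\xi,z]$ lies in the closure of $W$. On this segment, $q\le1/t$.

If $z\ne\xi$, define $n(\tau)\triangleq\|z-\xi\|_{z+\tau(\xi-z)}/t$. Then, $|(1/n)'|\le\frac12$, so $n(\tau)\ge n(0)/(1+\tau n(0)/2)$. Taylor's formula gives
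$$H\ge\frac{\Delta_\xi(z)}{t^2}=\int_0^1\tau n(\tau)^2\,\mathrm d\tau\ge4\log\big(1+n(0)/2\big)-4.$$
Hence, $n(0)\le C$. In either case,
$$\xi\in\mathcal E(z,Ct).\tag{14}$$

*Step 3: covering the boundary.* Proposition 3(b) shows that $r$ is continuous on $\mathcal B_3$. Thus, $r\ge t$ and $\det f''\ge a$ on $Z$. As in Dudley's construction, we control position and slope together. The set $\{z+\nabla f(z):z\in Z\}$ is uniformly bounded, belongs to a fixed definable family, and has dimension at most 4. By (T1), $Z$ splits into at most $Ct^{-4}$ parts whose images have diameter at most $c_1t$, where $c_1$ is a small constant.

For $z,z'$ in the same part, convexity gives
$$\Delta_z(z')\le(\nabla f(z')-\nabla f(z))^\top(z'-z)\le\tfrac14\|z'+\nabla f(z')-z-\nabla f(z)\|^2\le c_1^2t^2.$$
For small $c_1$, Proposition 3(c) implies $\|z'-z\|_z\le t/4$. By Proposition 3(b), the norms at $z$ and $z'$ are comparable.

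Consequently, all points $\xi$ assigned to this part by (14) lie in one ellipsoid $\mathcal E(z,Ct)$, whose volume is at most $Ct^5/\sqrt a$. The density of $\nu$ on $W$ is at most $\sqrt{2a}$. Summing over the parts gives $\nu(W)\le Ct^{-4}t^5=Ct$. ∎
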